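\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prb}[thm]{Problem}
\numberwithin{equation}{section}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Report}{\mathsf{Report}}

\title{Scaling dense arrays in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative matrix can be scaled to prescribed row and column sums, to high precision, in almost linear time. Franks and Reichenbach (CCC 2021) asked whether arrays of dimension $d\ge3$ admit comparably fast algorithms. They showed that the diameter bounds behind the fast trust region methods for matrices fail for such arrays.

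We answer their question affirmatively for dense arrays. We give a randomized algorithm that scales a $d$-dimensional array with side length $n$ and $m$ nonzero entries to precision $\eps$ in $\tO(m+n^{\lceil d/2\rceil+1})$ operations on real numbers. The hidden factor is polynomial in $d$, in $\log(n/\eps)$, and in the double logarithm of the range of the entries. The bound is $\tO(n^d)$ for every $d\ge3$. As a consequence, multimarginal optimal transport with arbitrary costs can be solved to high precision in $\tO(n^d)$ operations. For fixed $d$ this is optimal up to logarithmic factors, and it improves on the bound $\tO(n^{d+1/2})$ of interior point methods.

The algorithm is a cutting plane method whose separation oracle takes sublinear amortized time. We also record why some density assumption is to be expected: a nearly linear time algorithm for all sparse three-dimensional arrays would give one for linear programming.
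\end{abstract}

\tableofcontents

\section{Introduction}

A scaling problem asks for positive multipliers for the slices of a nonnegative array that give the slices prescribed sums. Such problems appear in optimal transport, in statistics and in approximate counting. They are also the commutative case of tensor scaling. They are convex and solvable in polynomial time, but the arrays are large. The question is therefore whether solving the problem must cost much more than reading it.

For matrices it need not. Trust region methods reach high precision in nearly linear time when the solution is close to the starting point \cite{CMTV,ALOW}. Algorithms for network flow remove that assumption at the cost of a subpolynomial factor \cite{CKLPPS}.

Franks and Reichenbach \cite{FR} asked whether such running times are possible in dimension three and higher. They proved that approximate minimizers can then be exponentially far from the origin, so the first approach does not extend. The second does not apply either, since the constraints no longer describe a flow. In this paper we show the following.

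\begin{enumerate}
\item[i)] Dense arrays of every dimension $d\ge3$ can be scaled to high precision in a nearly linear number of real arithmetic operations. No diameter bound is assumed. The same holds for multimarginal optimal transport.
\item[ii)] For very sparse arrays, high-precision scaling is as hard as high-precision linear programming. This adapts known reductions, and we include it to delimit the first result.
\end{enumerate}

Throughout, \emph{time} counts operations on a random access machine with real registers. Arithmetic, comparisons, $\exp$, $\log$ and biased coin flips have unit cost. We make no claim about bit complexity.

\subsection{Array scaling}

\paragraph{The problem.}
Let $p\in(\RR^n_{\ge0})^{\otimes d}$ be a nonzero array, given by the list of its $m$ nonzero entries. Let $E\subseteq[n]^d$ be its support. For $e=(i_1,\dots,i_d)\in E$, let $a_e\in(\RR^n)^d$ be the concatenation of the unit vectors with indices $i_1,\dots,i_d$. The \emph{marginals} of an array $q$ are $\marg(q)=\sum_e q_ea_e$.

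For $x\in(\RR^n)^d$, let $p^x$ be the array of sum one whose entries are proportional to $p_e\exp(a_e\cdot x)$. Given a tuple $b$ of $d$ probability vectors, the \emph{error} of $x$ is
\[
\err(x):=\|\marg(p^x)-b\|_1 .
\]
We call $x$ an \emph{$\eps$-scaling} if $\err(x)\le\eps$. We call $p$ \emph{scalable} to $b$ if $\inf_x\err(x)=0$. The error is the $\ell_1$-norm of the gradient of $\log f_p$, where
\[
f_p(x):=\sum_{e\in E}p_e\exp\big((a_e-b)\cdot x\big).
\]
For uniform $b$, the infimum of $f_p$ is the \emph{capacity} studied in \cite{FR}.

\paragraph{Known algorithms.}
Fix $d\ge3$ and suppose $m=n^d$. Sinkhorn's algorithm takes time about $n^d\poly(1/\eps)$ \cite{LHCJ}, which is nearly linear only at low precision. Trust region methods take a number of steps proportional to the distance to a solution. Polynomial time at high precision goes back to Nemirovski and Rothblum \cite{NR}.

The interior point method of \cite{BLNW} takes about $\sqrt m$ iterations, each of which reads the whole array. Cutting plane methods \cite{LSW,JLSW} read it about $n$ times, for a total of about $n^{d+1}$ operations. Every high-precision bound for general arrays that we know of exceeds $n^d$ by a power of $n$.

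\paragraph{Main theorem.}
We remove this loss.

\begin{thm}[Array scaling]\label{thm:scaling}
Let $d\ge3$, $n\ge2$ and $0<\eps<1/2$. Let $H\ge2$ satisfy $|\log p_e|\le H$ for all $e\in E$. There are randomized algorithms for the following tasks, each succeeding with probability at least $0.99$.
\begin{enumerate}[label=(\alph*)]
\item Find $x$ with $\err(x)\le\inf_{x'}\err(x')+\eps$, in time
\[
\big(m+n^{\lceil d/2\rceil+1}\big)\poly\big(d,\log(nH/\eps)\big).
\]
In particular, $x$ is an $\eps$-scaling if $p$ is scalable to $b$.
\item Given $R\ge1$, minimize $f_p$ over $[-R,R]^{dn}$ up to a factor $1+\eps$, in time
\[
\big(m+n^{\lceil d/2\rceil+1}\big)\poly\big(d,\log(nHR/\eps)\big).
\]
\end{enumerate}
\end{thm}

\paragraph{Implications of Theorem~\ref{thm:scaling} and relation to the literature.}
For $d=3$ the bound is nearly linear in the size $n^3$ of the full array. For $d\ge4$ it is nearly linear in $m$ as soon as a fraction $n^{1-\lfloor d/2\rfloor}$ of the entries is nonzero.

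Part (a) assumes nothing about the diameter or the margin. In part (b), a diameter bound $R$ enters only through its logarithm. On arrays with exponential diameter, such as those of \cite{FR}, that logarithm is itself linear in $n$. We therefore do not claim nearly linear time for the unconstrained capacity, or for deciding scalability exactly.

Part (a) also applies to complex tensors $v$ with \emph{free} support in the sense of \cite{FR}. The quantum marginals of diagonal scalings of such a tensor are diagonal, with the marginals of the corresponding scalings of $(|v_e|^2)_e$ as entries. Our method says nothing about general tensor scaling, for which further obstacles are now known \cite{CNW}.

\subsection{Multimarginal transport}

A \emph{transport plan} for $b$ is a nonnegative array $q$ with $\marg(q)=b$. Multimarginal optimal transport asks for a plan that minimizes $\langle C,q\rangle$ for a given cost array $C$. This is a linear program with $n^d$ variables and $dn$ equations.

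\paragraph{Known algorithms.}
Entropic regularization gives time about $n^d/\eps^2$ \cite{LHCJ}. At high precision, the best bound known to us for general costs is about $n^{d+1/2}$, from the interior point method of Lee and Sidford \cite{LS}. The solver for tall linear programs in \cite{BLSS} is nearly linear in the size of the dense constraint matrix, which here is $n^{d+1}$. Nearly linear time was known for two marginals \cite{BLNPSSSW}. Faster algorithms also exist for structured costs \cite{AB}.

\paragraph{Main theorem.}
The nearly linear bound holds for any number of marginals.

\begin{thm}[Transport]\label{thm:transport}
Let $d\ge3$, $n\ge2$ and $0<\eps<1/2$, and let $C$ have entries in $[0,1]$. There is a randomized algorithm that runs in time $n^d\poly(d,\log(n/\eps))$ and, with probability at least $0.99$, returns a transport plan whose cost is within $\eps$ of the optimum.
\end{thm}

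The factor $n^d$ is necessary for $\eps<1/(2n)$. Take uniform marginals and let $C$ equal one everywhere except for a single zero. An $\eps$-optimal plan must put mass at least $1/(2n)$ on the zero, and finding the zero takes $\Omega(n^d)$ probes.

\subsection{Split geometric programs}

Both theorems follow from one result on geometric programs. It uses only that every exponent vector is a sum of two vectors from a short list.

\begin{dfn}[Split family]\label{dfn:split}
Let $E$ be the edge set of a simple bipartite graph on $N$ vertices. Suppose each vertex $v$ carries a vector $u_v\in\RR^k$ with at most $d$ nonzero entries. The vectors $a_e:=u_v+u_{v'}$, for $e=vv'\in E$, form a \emph{split family}. We write $m=|E|$.
\end{dfn}

\begin{thm}[Split geometric programs]\label{thm:gp}
Suppose we are given a split family together with its graph and vertex vectors, as well as $c\in\RR^E$, $b\in\RR^k$, $R\ge1$ and $\eps>0$. Let $\Lambda\ge100$ bound $m,N,k,d,R,1/\eps$ and the absolute values of all entries of $b$, $c$ and the $u_v$. Set
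\[
g(x):=\log\sum_{e\in E}\exp(a_e\cdot x-c_e)-b\cdot x .
\]
There is a randomized algorithm that runs in time $(m+kN+k^3)\poly(d,\log\Lambda)$ and, with probability at least $1-1/\Lambda$, minimizes $g$ over $[-R,R]^k$ up to additive error $\eps$.
\end{thm}

For an array, the graph is the support of its most balanced flattening into a matrix. The theorem also covers the polynomial scaling problem of \cite{FR}, because a monomial of degree $d$ is a product of monomials of degrees $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$.

\subsection{Sparse arrays}

One cannot drop the additive term in Theorem~\ref{thm:scaling} without a breakthrough in linear programming.

\begin{prp}\label{prp:hard}
Let $Ax=\beta$ be a linear system with integer coefficients of absolute value at most $U$, where $U\ge2$. Suppose $A$ has $\nu$ nonzero entries and no zero row or column. In time $O(\nu\log U)$ one can construct a three-dimensional $0/1$ array $p$ with side length $n=O(\nu\log U)$ and at most three nonzero entries per slice, such that the following holds for uniform marginals.
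\begin{enumerate}
\item If the system has a solution with entries in $[0,1]$, then $p$ is scalable.
\item From an $\eps$-scaling of $p$ one obtains, in time $O(n)$, a vector $x$ with entries in $[0,1]$ and $\|Ax-\beta\|_\infty\le(\nu U)^{O(1)}\eps$.
\end{enumerate}
\end{prp}

Thus, up to logarithmic factors, a scaling algorithm with running time $m+n^\alpha$ for $d=3$, where $\alpha\ge1$, solves such systems in time $\nu^\alpha$. The universality of three-way transportation polytopes is due to De Loera and Onn \cite{DO}. Pr\r{u}\v{s}a and Werner \cite{PW} gave a nearly linear reduction from exact linear programming to fractional three-dimensional matching. We only add an error analysis, in the spirit of \cite{DKZ}. Between Theorem~\ref{thm:scaling} and Proposition~\ref{prp:hard} the following question remains.

\begin{prb}
Can the additive term in Theorem~\ref{thm:scaling} be replaced by $n^{O(1)}$, with an exponent independent of $d$?
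\end{prb}

\subsection{Proof techniques}

A cutting plane method in dimension $k$ makes about $k$ queries. To spend time $m$ in total, we must answer a typical query after inspecting only $m/k$ of the terms. We do this in three steps.

First, we replace the objective by a convex surrogate, accurate enough to reduce the error by a constant factor. Large terms are replaced by quadratics and summed in advance. Small terms are sampled. At each relevant point only $O(m/k)$ terms need an individual correction. The difficulty is to find them, since a tiny term may suddenly become large.

Second, we keep track of the terms at an \emph{anchor} point. An expander decomposition of the graph lets us list the terms that differ substantially between the anchor and another point. The cost is roughly $N$ plus the number of terms that move.

Third, we make the objective pay for this movement. The surrogate contains a weak logarithmic barrier for the sampled terms. Given a query, we walk from the anchor towards it and stop when the objective has risen. The gradient at that point is a valid cut for the query. If many terms moved along the way, the curvature of the barrier yields a correspondingly better anchor. The total work is then bounded by the total decrease of the objective.

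Several ingredients have precedents. The quadratic model resembles those of \cite{CMTV,ALOW}. The listing procedure is a variant of the heavy hitter structure of \cite{BLNPSSSW}, made insensitive to a few very large entries. Refreshing stored values on dyadic time intervals follows \cite{BLSS,BLNPSSSW}. Separating at a point between the query and a known good point is the in-out method of Ben-Ameur and Neto \cite{BN}. Controlling all constraints through a random sample goes back to Clarkson \cite{Cla}. To our knowledge, the amortization of a separation oracle against a sampled barrier is new.

\subsection{Organization of the paper}

Section~\ref{sec:apps} deduces Theorems~\ref{thm:scaling} and~\ref{thm:transport} from Theorem~\ref{thm:gp}. Section~\ref{sec:gp} constructs the surrogate and reduces Theorem~\ref{thm:gp} to its minimization, which is carried out in Section~\ref{sec:cut}. Section~\ref{sec:hard} proves Proposition~\ref{prp:hard}.

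\section{Scaling and transport as split geometric programs}\label{sec:apps}

In this section we assume Theorem~\ref{thm:gp}.

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
Cut each index $e\in E$ into its first $\lceil d/2\rceil$ and its last $\lfloor d/2\rfloor$ coordinates. This exhibits $(a_e)$ as a split family with $k=dn$ and $N\le2n^{\lceil d/2\rceil}$. Since $d\ge3$, we have $kN+k^3=O(d^3n^{\lceil d/2\rceil+1})$. With $c_e=-\log p_e$ we get $g=\log f_p$. Part (b) follows at once.

For part (a), let $\delta_0$ be the $\ell_1$-distance from $b$ to $\conv\{a_e:e\in E\}$. Every $\marg(p^x)$ lies in this polytope, so $\delta_0\le\inf\err$. Put $R=2(2H+\log m)/\eps$. We have $g(0)\le H+\log m$. On the box $[-R,R]^k$,
\[
g(x)\ge-H+\max_e a_e\cdot x-b\cdot x\ge-H-R\delta_0 .
\]
Let $x^*$ minimize $g$ on the box. Then $x^*$ also minimizes $x\mapsto\nabla g(x^*)\cdot x$ there, so $\nabla g(x^*)\cdot x^*=-R\|\nabla g(x^*)\|_1=-R\err(x^*)$. Convexity gives $g(0)\ge g(x^*)+R\err(x^*)$. Hence
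\begin{equation}\label{eq:boxerr}
\err(x^*)\le\delta_0+\eps/2 .
\end{equation}
Use Theorem~\ref{thm:gp} to find $x$ in the box with $g(x)\le g(x^*)+\eps^2/(8d^2)$. By optimality of $x^*$ and Pinsker's inequality,
\[
g(x)-g(x^*)\ge g(x)-g(x^*)-\nabla g(x^*)\cdot(x-x^*)=D_{KL}(p^{x^*}\|\,p^x)\ge\tfrac12\|p^{x^*}-p^x\|_1^2 .
\]
Therefore $\err(x)\le\err(x^*)+d\,\|p^{x^*}-p^x\|_1\le\delta_0+\eps$.
\end{proof}

Equation \eqref{eq:boxerr} also recovers a standard fact: $p$ is scalable to $b$ whenever some nonnegative array supported in $E$ has marginals $b$. For transport we need the usual rounding step \cite{AWR,LHCJ}.

\begin{lem}\label{lem:round}
Let $q$ be a nonnegative array of sum one with $\|\marg(q)-b\|_1\le\delta$. In time $O(dn^d)$ one can compute a transport plan $q'$ for $b$ with $\|q-q'\|_1\le2\delta$.
\end{lem}

\begin{proof}
In each of the $d$ directions in turn, scale down every slice whose sum exceeds its target until it meets the target. This removes a total mass $\Delta\le\delta$. The $d$ vectors of remaining deficits are nonnegative, and each has sum $\Delta$. If $\Delta>0$, add $\Delta^{1-d}$ times their tensor product.
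\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Let $\lambda=2d\log(n)/\eps$ and $p_e=\exp(-\lambda C_e)$. The array $p$ has full support, so it is scalable to $b$. Compute a $\delta$-scaling $x$ with $\delta=\eps/8$ by Theorem~\ref{thm:scaling}(a), taking $H=\lambda$. Let $q=p^x$.

Write $\mathcal H$ for Shannon entropy. If a nonnegative array $q'$ has the same marginals as $q$, then
\[
0\le D_{KL}(q'\|\,q)=\mathcal H(q)-\mathcal H(q')+\lambda\langle C,q'-q\rangle .
\]
As $\mathcal H(q)\le d\log n$, this gives $\langle C,q\rangle\le\langle C,q'\rangle+\eps/2$. Apply Lemma~\ref{lem:round} to an optimal plan, with target $\marg(q)$. This shows that some such $q'$ has cost at most $2\delta$ above the optimum. Finally, round $q$ to a plan for $b$. Its cost exceeds the optimum by at most $4\delta+\eps/2=\eps$.
\end{proof}

\section{The algorithm for split geometric programs}\label{sec:gp}

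We now prove Theorem~\ref{thm:gp}. Put $L=\log\Lambda$. From here on, $\tO$ hides factors $(dL)^{O(1)}$, and all implied constants are absolute.

\subsection{Proof outline}

It is convenient to remove the logarithm from $g$. For fixed $x$, the function
\[
s\mapsto\sum_e\exp(a_e\cdot x+s-c_e)-b\cdot x-s
\]
has minimum $1+g(x)$. The minimum is attained where the exponentials sum to one, and there $|s|\le\Lambda^{O(1)}$. Put $y=(x,s)$. Append a coordinate $1$ to $b$ and to the vectors $u_v$ on one side of the graph, and a coordinate $0$ on the other side. We increase $k$ and $d$ by one and keep all names. It now suffices to minimize
\[
f(y):=\sum_{e\in E}q_e(y)-b\cdot y,\qquad q_e(y):=\exp(a_e\cdot y-c_e),
\]
over a box $Q$ centered at the origin, with side lengths between $1$ and $\Lambda^{O(1)}$. Fix a minimizer $y^*$ and write $f^*=f(y^*)$. Then $\sum_eq_e(y^*)=1$.

Let $C_0$ be a sufficiently large constant. We may assume
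\begin{equation}\label{eq:wlog}
k\ge C_0\,dL\qquad\text{and}\qquad m\ge C_0\,k^2L^2 .
\end{equation}
Otherwise we apply the cutting plane method (Theorem~\ref{thm:lsw}) directly to the Lipschitz function $g$. This takes time $\tO(km+k^3)$, which is then $\tO(m+k^3)$. Since $m\le N^2$, assumption \eqref{eq:wlog} also makes our time bounds polynomial in $N$.

For a convex function $F$, define the \emph{midpoint defect}
\[
J_F(y,y'):=F(y)+F(y')-2F\big(\tfrac{y+y'}2\big)\ge0 .
\]
For $f$ it is a squared Hellinger distance:
\begin{equation}\label{eq:hell}
J_f(y,y')=\sum_e\Big(\sqrt{q_e(y)}-\sqrt{q_e(y')}\Big)^2 .
\end{equation}

Next we measure how many terms move. A \emph{radius function} is a $1$-Lipschitz function $r_e:\RR\to[1,\infty)$ that can be evaluated in constant time. We abbreviate $r_e(a_e\cdot y)$ to $r_e(y)$, and we require $r_e(y)\le\Lambda^{O(1)}$ on $Q$. Given a radius function for every edge, put
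\[
|h|_y^2:=\sum_{e\in E}\min\Big\{1,\frac{|a_e\cdot h|}{r_e(y)}\Big\}^2 .
\]
This is not a norm, but it satisfies the triangle inequality and $|\alpha h|_y\le\max\{1,|\alpha|\}\,|h|_y$. Moreover,
\begin{equation}\label{eq:base}
|h|_{y'}\le2|h|_y+2|y'-y|_y .
\end{equation}
Indeed, for each $e$ either $|a_e\cdot(y'-y)|\ge r_e(y)/2$ or $r_e(y')\ge r_e(y)/2$. So the inequality holds term by term.

\begin{dfn}[Lazy function]\label{dfn:lazy}
Let $F:\RR^k\to\RR$ be convex and differentiable, let $y_0\in Q$, and put
\[
K_F:=\{y\in Q:F(y)\le F(y_0)+1/2\}.
\]
Suppose each edge has a radius function $r_e$ and a closed set $X_e\subseteq\RR$, the distance to which can be evaluated in constant time. We call $F$ \emph{lazy} at $y_0$ if the following hold.
\begin{enumerate}[label=(L\arabic*)]
\item $F(y_0)-\min_QF\le2$, and $\|\nabla F\|_2\le\Lambda^{O(1)}$ within distance $\Lambda^{-O(1)}$ of $K_F$.
\item Given $y\in Q$ and a list $W'$ that contains every $e$ with $a_e\cdot y\in X_e$, one can compute $F(y)$ and $\nabla F(y)$ in time $\tO(k^2+|W'|)$.
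\item For $y\in K_F$, only $O(m/k)$ edges satisfy $\dist(a_e\cdot y,X_e)\le r_e(y)/4$.
\item For $y,y'\in K_F$ we have $|y'-y|_y^2\le\tO(m)\cdot\big(J_F(y,y')+1/k\big)$.
\end{enumerate}
\end{dfn}

Properties (L2) and (L3) say that few terms need individual attention at any one point. Property (L4) says that moving many terms produces a large midpoint defect. Theorem~\ref{thm:gp} follows from two statements.

\begin{lem}[Surrogate]\label{lem:surrogate}
Let $y_0\in Q$ and $\eps\le\Gamma\le\Lambda^{O(1)}$ satisfy $f(y_0)\le f^*+\Gamma$. In time $\tO(m+k^2)$ one can construct a random function $F$ for which the following holds with probability at least $9/10$. The function $F$ is lazy at $y_0$, and every $z\in Q$ with $F(z)\le\min_QF+1/100$ satisfies $f(z)\le f^*+\frac45\Gamma$.
\end{lem}

\begin{prp}[Minimizing lazy functions]\label{prp:lazy}
Assume \eqref{eq:wlog}, and let $F$ be lazy at $y_0$. There is a randomized algorithm that, with probability at least $4/5$, finds $z\in Q$ with $F(z)\le\min_QF+1/100$ in time $\tO(m+kN+k^3)$.
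\end{prp}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
Start from $x=0$ and the best $s$ for it. Since $g$ is $\Lambda^{O(1)}$-Lipschitz, the hypothesis of Lemma~\ref{lem:surrogate} holds for an explicit $\Gamma=\Lambda^{O(1)}$.

A \emph{trial} constructs $F$ and minimizes it by Proposition~\ref{prp:lazy}. We abort a trial that exceeds its time bound. With probability at least $7/10$, a trial returns a point of $Q$ with value at most $f^*+\frac45\Gamma$. Run $O(L)$ independent trials, evaluate $f$ exactly at their outputs, and keep the best point. Then replace $\Gamma$ by $\frac45\Gamma$.

After $O(L)$ such phases we have $\Gamma\le\eps$. The total failure probability is at most $1/\Lambda$.
\end{proof}

\subsection{The construction}\label{sec:constr}

Fix $y_0$ and $\Gamma$ as in Lemma~\ref{lem:surrogate}, and set
\[
\theta:=\frac{\Gamma k}{m},\qquad\rho:=\frac{C_0k^2L^2}{m}.
\]
By \eqref{eq:wlog} we have $\theta\le\Gamma$ and $\rho\le1$. Call an edge \emph{heavy} if $q_e(y_0)\ge\theta$, and \emph{light} otherwise.

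\paragraph{Heavy edges.}
Put $t_e(y)=a_e\cdot(y-y_0)$, so that $q_e(y)=q_e(y_0)\exp(t_e(y))$. We replace the exponential by the differentiable convex function
\[
\varphi(t):=\begin{cases}3/4,&t\le-1/2,\\1+t+t^2,&-1/2\le t\le1,\\3\exp(t-1),&t\ge1.\end{cases}
\]
This gives the convex model
\[
M(y):=\sum_{e\text{ heavy}}q_e(y_0)\varphi(t_e(y))+\sum_{e\text{ light}}q_e(y)-b\cdot y .
\]
A heavy edge has radius $r_e=1$. Its set $X_e$ consists of the values of $a_e\cdot y$ with $|t_e(y)|\ge1/2$.

\paragraph{Light edges.}
Define the \emph{slack} $\sigma_e(y):=\log(\theta/q_e(y))$. It is an affine function of $y$ and is positive at $y_0$. A light edge has radius $r_e(y)=\max\{1,\sigma_e(y)\}$. Its set $X_e$ consists of the values of $a_e\cdot y$ with $q_e(y)\ge4\theta$. We use the two functions
\[
\psi(\sigma):=\begin{cases}\exp(-\sigma),&\sigma\ge-\log4,\\4(1-\sigma-\log4),&\sigma\le-\log4,\end{cases}
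\qquad
\chi(\sigma):=\begin{cases}-\log\sigma,&\sigma\ge1,\\(1-\sigma)+\frac12(1-\sigma)^2,&\sigma\le1.\end{cases}
\]
Each of $\psi(\sigma)$, $\exp(-\sigma)-\psi(\sigma)$ and $\chi(\sigma)$ is convex and differentiable. Moreover $\chi''(\sigma)=\max\{1,\sigma\}^{-2}$. Put
\[
\xi_e(y):=\theta\,\psi(\sigma_e(y))-q_e(y_0).
\]
Then $\xi_e(y_0)=0$, and both $\xi_e$ and $q_e-\xi_e$ are convex.

\paragraph{Sampling.}
Let $S$ contain each light edge independently with probability $\rho$. Define
\[
\widehat M:=M-\sum_{e\text{ light}}\xi_e+\frac1\rho\sum_{e\in S}\xi_e,\qquad
B:=\frac1{\rho m}\sum_{e\in S}\chi\circ\sigma_e,\qquad
F:=\frac{\widehat M}{\Gamma}+\frac{B}{C_1L^2},
\]
where $C_1$ is a sufficiently large constant. All three functions are convex and differentiable.

\subsection{Proof of the properties of the construction}

We first compare $M$ with $f$. Let
\[
K_M:=\{y\in Q:M(y)\le M(y_0)+\Gamma\}.
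\]

\begin{lem}\label{lem:model}
We have $M\ge f$, $M(y_0)=f(y_0)$ and $\min_QM\le f^*+\frac34\Gamma$. Every $y\in K_M$ satisfies
\begin{equation}\label{eq:close}
\sum_e\Big(\sqrt{q_e(y)}-\sqrt{q_e(y_0)}\Big)^2\le3\Gamma .
\end{equation}
\end{lem}

\begin{proof}
The first two claims follow from $\varphi\ge\exp$ and $\varphi(0)=1$. Next, for all real $t$,
\[
\varphi(t/4)\le\tfrac34+\tfrac14\exp(t).
\]
For $t\le-2$ this is immediate. For $-2\le t\le4$ it is the inequality $(1+t/2)^2\le\exp(t)$. For $t\ge4$ it follows from $\exp(3t/4+1)\ge12$. Together with the convexity of the light terms, this gives
\[
M\big(\tfrac34y_0+\tfrac14y^*\big)\le\tfrac34f(y_0)+\tfrac14f^*\le f^*+\tfrac34\Gamma .
\]
If $y\in K_M$, then $f(y)\le f^*+2\Gamma$, so $J_f(y,y_0)\le3\Gamma$. By \eqref{eq:hell} this is \eqref{eq:close}.
\end{proof}

We record some consequences for $y\in K_M$. Applying \eqref{eq:hell} to $y_0$ and $y^*$ gives $q_e(y_0)\le(1+\sqrt\Gamma)^2$. By \eqref{eq:close}, every $q_e(y)$ is therefore at most $\Lambda^{O(1)}$. For a light edge, $q_e(y)\le(\sqrt\theta+\sqrt{3\Gamma})^2\le8\Gamma$, and so
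\begin{equation}\label{eq:slack}
-\log(8m)\le\sigma_e(y)\le\Lambda^{O(1)} .
\end{equation}
For heavy edges we use $\min\{1,|t|\}^2\le7(\exp(t/2)-1)^2$. With \eqref{eq:close} this yields
\begin{equation}\label{eq:heavy}
\sum_{e\text{ heavy}}\min\{1,|t_e(y)|\}^2\le\frac{21\Gamma}\theta=\frac{21m}k .
\end{equation}

Write $\delta_e(y,y'):=\min\{1,|a_e\cdot(y'-y)|/r_e(y)\}$, so that $|y'-y|_y^2=\sum_e\delta_e(y,y')^2$.

\begin{lem}\label{lem:sample}
With probability at least $9/10$, all of the following hold.
\begin{enumerate}
\item $|S|\le2\rho m$.
\item $|\widehat M(y)-M(y)|\le\Gamma/100$ for all $y\in K_M$.
\item For all $y,y'\in Q$,
\[
\sum_{e\text{ light}}\delta_e(y,y')^2\le\frac2\rho\sum_{e\in S}\delta_e(y,y')^2+O(m/k).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The first item is a Chernoff bound.

For the second, fix $y\in K_M$. As a function of $w=\exp(-\sigma/2)$, the function $\psi$ equals $w^2$ for $w\le2$ and $4+8\log(w/2)$ for $w\ge2$. It is thus $4$-Lipschitz in $w$, which means
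\[
|\xi_e(y)|\le4\sqrt\theta\,\Big|\sqrt{q_e(y)}-\sqrt{q_e(y_0)}\Big| .
\]
By \eqref{eq:close}, the sum of $\xi_e(y)^2$ over the light edges is at most $48\theta\Gamma$. By \eqref{eq:slack}, $|\xi_e(y)|=O(\theta L)$.

The difference $\widehat M(y)-M(y)$ is the sum of the independent centered variables $(\mathbf 1_{e\in S}/\rho-1)\xi_e(y)$. Since $\theta/\rho=\Gamma/(C_0kL^2)$, each variable is $O(\Gamma/(C_0kL))$ in absolute value, and the total variance is at most $48\Gamma^2/(C_0kL^2)$. Bernstein's inequality gives
\[
\Pr\big[\,|\widehat M(y)-M(y)|>\Gamma/200\,\big]\le2\exp(-\Omega(C_0kL)).
\]
Because $|\psi'|\le4$ and $1/\rho\le m$, the function $(\widehat M-M)/\Gamma$ is $\Lambda^{O(1)}$-Lipschitz for every $S$. It therefore suffices to control it on a net in $K_M$ of mesh $\Lambda^{-O(1)}$. Such a net has $\exp(O(kL))$ points, with a constant independent of $C_0$. A union bound proves the second item.

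For the third item, fix $y,y'$ and let $Z=\sum_{e\in S}\delta_e(y,y')^2$. As $1-\exp(-t)\ge t/2$ on $[0,1]$, we have $\EE\exp(-Z)\le\exp(-\EE Z/2)$. Hence $\Pr[Z\le\EE Z/2-\lambda]\le\exp(-\lambda)$ for every $\lambda>0$. Each $\delta_e$ is $\Lambda^{O(1)}$-Lipschitz on $Q\times Q$. A union bound over a net of $Q\times Q$ now gives $\EE Z\le2Z+O(kL)$ for all pairs simultaneously. Divide by $\rho$ and note that $kL/\rho\le m/k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Suppose the conclusions of Lemma~\ref{lem:sample} hold. By \eqref{eq:slack}, $|B|=O(L^2)$ on $K_M$. For $C_1$ large enough we get
\begin{equation}\label{eq:FM}
|F-M/\Gamma|\le1/50\quad\text{on }K_M .
\end{equation}
This implies $K_F\subseteq K_M$. Otherwise the convex set $K_F$, which contains $y_0$, would contain a point $y$ with $M(y)=M(y_0)+\Gamma$. At that point \eqref{eq:FM} gives $F(y)>F(y_0)+1/2$, a contradiction.

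Let $z\in Q$ satisfy $F(z)\le\min_QF+1/100$. Then $z\in K_F\subseteq K_M$. The minimizers of $M$ on $Q$ lie in $K_M$ as well. By \eqref{eq:FM} and Lemma~\ref{lem:model},
\[
f(z)\le M(z)\le\min_QM+\Big(\frac1{100}+\frac2{50}\Big)\Gamma\le f^*+\frac45\Gamma .
\]
It remains to check that $F$ is lazy.

\emph{(L1).} We have $M(y_0)-\min_QM\le\Gamma$, so \eqref{eq:FM} gives $F(y_0)-\min_QF\le2$. Within distance $\Lambda^{-O(1)}$ of $K_M$, each $a_e\cdot y$ changes by at most one. There we still have $q_e\le\Lambda^{O(1)}$ for all edges and $\sigma_e\ge-O(L)$ for light edges. The gradient bound follows from $0\le\varphi'(t)\le3+3\exp(t)$, $|\psi'|\le4$ and $|\chi'(\sigma)|\le\max\{1,2-\sigma\}$.

\emph{(L2).} Consider the quadratic polynomial
\[
P(y):=\sum_{e\text{ heavy}}q_e(y_0)\big(1+t_e(y)+t_e(y)^2\big)+\sum_{e\text{ light}}q_e(y_0)-b\cdot y .
\]
We compute its coefficients once, in time $O(d^2m+k^2)$. Then
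\[
\widehat M=P+\frac1\rho\sum_{e\in S}\xi_e
+\sum_{e\text{ heavy}}q_e(y_0)\big(\varphi(t_e)-1-t_e-t_e^2\big)
+\sum_{e\text{ light}}\theta\big(\exp(-\sigma_e)-\psi(\sigma_e)\big).
\]
In the last two sums, the term of $e$ and its gradient vanish unless $a_e\cdot y\in X_e$. The first two summands and $B$ can be evaluated, with gradients, in time $\tO(k^2+|S|)=\tO(k^2)$.

\emph{(L3).} A heavy edge counted there has $|t_e(y)|\ge1/4$. By \eqref{eq:heavy} there are $O(m/k)$ of these. A light edge counted there has $\sigma_e(y)+\log4\le\max\{1,\sigma_e(y)\}/4$. This forces $\sigma_e(y)\le1/4-\log4$, so $q_e(y)\ge3\theta$. Such an edge contributes at least $\theta/2$ to \eqref{eq:close}, so there are at most $6m/k$ of them.

\emph{(L4).} By \eqref{eq:heavy} at $y$ and at $y'$, the heavy edges contribute $O(m/k)$ to $|y'-y|_y^2$. For a light edge, let $\Delta=|\sigma_e(y')-\sigma_e(y)|$. Between these two slacks we have $\chi''\ge(r_e(y)+\Delta)^{-2}$. Therefore
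\[
J_{\chi\circ\sigma_e}(y,y')\ge\frac{\Delta^2}{4(r_e(y)+\Delta)^2}\ge\frac{\delta_e(y,y')^2}{16}.
\]
Sum over $S$ and apply the third item of Lemma~\ref{lem:sample}. This gives
\[
|y'-y|_y^2\le32\,m\,J_B(y,y')+O(m/k).
\]
Finally, $J_B\le C_1L^2J_F$ because $\widehat M$ is convex.
\end{proof}

\section{Cutting planes with an amortized oracle}\label{sec:cut}

This section proves Proposition~\ref{prp:lazy}. We use two published results. The first is the cutting plane method of Lee, Sidford and Wong, which we state as an interaction with a separation oracle.

\begin{thm}[\cite{LSW}; see also \cite{JLSW}]\label{thm:lsw}
Let $0<r_0<R_0$ and $\kappa=2kR_0/r_0$. There is a randomized algorithm that proposes points $y\in\RR^k$ one at a time and receives, after each proposal, a nonzero vector $\gamma$. With probability at least $9/10$ it stops after $O(k\log\kappa)$ proposals and $k^3\log^{O(1)}\kappa$ operations of its own, and no ball of radius $r_0$ inside $[-R_0,R_0]^k$ lies in all the half-spaces $\{y':\gamma\cdot(y'-y)\le0\}$.
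\end{thm}

The second is dynamic expander decomposition. The volume $\vol(Y)$ of a vertex set is the sum of its degrees. A graph is a \emph{$\Phi$-expander} if every vertex set $Y$ with at most half of the total volume has at least $\Phi\vol(Y)$ edges leaving it.

\begin{thm}[\cite{BBGNSSS}, building on \cite{SW}]\label{thm:expander}
Consider a simple graph on $N$ vertices that starts empty and undergoes polynomially many edge insertions and deletions. There is a randomized data structure with amortized update time $\log^{O(1)}N$ that, with high probability, maintains a partition of the edges into $\Phi$-expanders with $\Phi=\log^{-O(1)}N$. These expanders have $N\log^{O(1)}N$ vertices in total.
\end{thm}

\subsection{Listing the terms that move}

For numbers $\bar r_e\in[1,\Lambda^{O(1)}]$, define $|h|_{\bar r}$ like $|h|_y$, with $\bar r_e$ in place of $r_e(y)$. The next lemma is the only place where we use the graph.

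\begin{lem}\label{lem:report}
There is a randomized data structure that stores the numbers $\bar r_e$ and, with high probability, supports polynomially many of the following operations.
\begin{itemize}
\item Initialization, in time $\tO(m+N)$.
\item Changing one $\bar r_e$, in amortized time $\tO(1)$.
\item $\Report(h)$, which returns $\{e:|a_e\cdot h|>\bar r_e\}$ in time $\tO(N+|h|_{\bar r}^2)$.
\end{itemize}
\end{lem}

\begin{proof}
Divide the edges into $O(L)$ classes according to the power of two $r$ with $r\le\bar r_e<2r$. Maintain the decomposition of Theorem~\ref{thm:expander} for each class. Changing a radius costs at most one deletion and one insertion.

Given $h$, put $\eta(v)=u_v\cdot h$ on one side of the graph and $\eta(v)=-u_v\cdot h$ on the other. Then $|a_e\cdot h|=|\eta(v)-\eta(v')|$ for $e=vv'$. Consider one expander in the class of $r$. Compute a median $\tau$ of $\eta$ with respect to its degrees, so that each of $\{\eta>\tau\}$ and $\{\eta<\tau\}$ has at most half of its volume. Test all its edges that meet a vertex with $|\eta(v)-\tau|>r/2$. This finds every edge of the expander that must be reported.

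We bound the number of tests. Let $I=\tO(1)$ be an integer with $(1+\Phi/2)^I>N^2$. Call an edge of the expander \emph{long} if $|a_e\cdot h|>r/(2I)$, and let $\lambda$ be the number of long edges. For $0\le i\le I$ put
\[
Y_i:=\Big\{v:\eta(v)>\tau+\frac r2\Big(1-\frac iI\Big)\Big\}.
\]
These sets are nested, and each has at most half of the volume.

Suppose $\vol(Y_0)>2\lambda/\Phi$. For $i<I$, at least $\Phi\vol(Y_i)-\lambda\ge\frac\Phi2\vol(Y_i)$ edges leave $Y_i$ and are not long. They all end in $Y_{i+1}\setminus Y_i$. Hence $\vol(Y_{i+1})\ge(1+\Phi/2)\vol(Y_i)$, and so $\vol(Y_I)>N^2$. This is impossible.

Thus $\vol(Y_0)\le2\lambda/\Phi$. By symmetry we make at most $4\lambda/\Phi$ tests. Each long edge contributes at least $(4I)^{-2}$ to $|h|_{\bar r}^2$. Summing over all expanders proves the time bound.
\end{proof}

\subsection{The oracle}

Let $F$ be lazy at $y_0$. The oracle maintains an \emph{anchor} $z\in K_F$, initially $z_0=y_0$. For each edge it stores a number $\bar t_e$, initially $a_e\cdot z_0$. It keeps the radii $\bar r_e:=r_e(\bar t_e)$ in the data structure of Lemma~\ref{lem:report}. It also keeps the \emph{watch list}
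\[
W:=\{e:\dist(\bar t_e,X_e)\le\bar r_e/10\}.
\]
To \emph{refresh} an edge means to set $\bar t_e=a_e\cdot z$ and to update $\bar r_e$ and $W$. We will maintain the invariant
\begin{equation}\label{eq:inv}
|a_e\cdot z-\bar t_e|\le\bar r_e/20\qquad\text{for all }e .
\end{equation}
As $r_e$ is $1$-Lipschitz, the invariant implies $\frac{19}{20}\bar r_e\le r_e(z)\le\frac{21}{20}\bar r_e$.

\begin{lem}\label{lem:eval}
Suppose $z\in K_F$ and \eqref{eq:inv} holds. For any $y\in Q$ one can compute $F(y)$ and $\nabla F(y)$ in time $\tO(N+k^2+m/k+|y-z|_{\bar r}^2)$.
\end{lem}

\begin{proof}
If $e\in W$, then $\dist(a_e\cdot z,X_e)\le\frac3{20}\bar r_e\le r_e(z)/4$. So $|W|=O(m/k)$ by (L3). If $e\notin W$ and $a_e\cdot y\in X_e$, then $|a_e\cdot(y-z)|>\bar r_e/20$. We may therefore apply (L2) with $W'=W\cup\Report(20(y-z))$.
\end{proof}

By (L1), the set
\[
K^*:=\{y\in Q:F(y)\le\min\nolimits_QF+1/100\}
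\]
contains a ball of radius $r_0=\Lambda^{-O(1)}$. We run the algorithm of Theorem~\ref{thm:lsw} with this $r_0$ and a cube containing $Q$. Let $T=O(kL)$ bound its number of proposals, and put $\ell_0=1+\log_2T$.

A proposal outside $Q$ is answered by the outer normal of a violated facet. The $j$-th proposal $y$ inside $Q$ is handled by \emph{round $j$}, which starts with the anchor $z=z_{j-1}$. All evaluations of $F$ use Lemma~\ref{lem:eval}.

\begin{enumerate}
\item \textbf{Walk towards the proposal.} By (L1) there is an integer $i_0=O(L)$, the same in all rounds, with $F(z+2^{-i_0}(y-z))\le F(z)+1/k$. Evaluate $F(z+\alpha(y-z))$ for $\alpha=2^{-i_0},2^{1-i_0},\dots,1$ in this order. Stop at the first $\alpha$ for which the value exceeds $F(z)+1/k$, and put
\[
w_j'=z+\alpha(y-z),\qquad w_j=z+\tfrac\alpha2(y-z).
\]
If there is no such $\alpha$, put $w_j=w_j'=y$. Compute $\gamma_j=\nabla F(w_j')$.

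\item \textbf{Choose the next anchor.} Let
\[
V_j:=\{w_j\}\cup\{z_{j-2^\ell}:\ell\ge0,\ 2^\ell\text{ divides }j\}.
\]
Find $z_j\in\conv V_j$ with $F(z_j)\le\min_{V_j}F$ and $F(z_j)\le\min_{\conv V_j}F+1/k$.

\item \textbf{Refresh.} For every $\ell$ such that $2^\ell$ divides $j$, call $\Report\big(40\ell_0(z_j-z_{j-2^\ell})\big)$. After all these calls, make $z_j$ the anchor and refresh every reported edge.

\item \textbf{Answer.} Return $\gamma_j$ to the cutting plane method. If $\gamma_j=0$, stop instead.
\end{enumerate}
The output of the algorithm is the last anchor.

The set $V_j$ contains $z_{j-1}$, so the values $F(z_j)$ never increase. Also $F(w_j)\le F(z_{j-1})+1/k$. Hence $\conv V_j\subseteq K_F$, and $F$ varies by $O(1)$ on this set. In barycentric coordinates, Step~2 is a convex program of dimension at most $\ell_0$. The ellipsoid method solves it to accuracy $1/k$ with $\tO(1)$ evaluations. We then take the best of its output and the points of $V_j$.

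\subsection{Analysis}

\begin{lem}\label{lem:correct}
The invariant \eqref{eq:inv} holds after every round. Moreover, if $y$ is the proposal of round $j$, then every $y'$ with $F(y')<F(z_j)$ satisfies $\gamma_j\cdot(y'-y)<0$.
\end{lem}

\begin{proof}
Suppose $e$ was last refreshed in round $i\le j$, where $i=0$ stands for the initialization. The interval $[i,j]$ splits into at most $2\ell_0$ intervals $[i'-2^\ell,i']$ in which $2^\ell$ divides $i'$. Each of them was tested in round $i'>i$, with the present value of $\bar r_e$, and $e$ was not reported. So each changes $a_e\cdot z$ by at most $\bar r_e/(40\ell_0)$. Summing gives \eqref{eq:inv}.

For the second claim we show that
\[
F(w_j')\ge F(z_j)\qquad\text{and}\qquad\gamma_j\cdot(y-w_j')\ge0 .
\]
If $w_j=w_j'=y$, both are immediate. Otherwise $F(w_j')>F(z_{j-1})\ge F(z_j)$. By convexity, the derivative of $F$ at $w_j'$ in the direction $y-z_{j-1}$ is then positive, and $y-w_j'$ is a nonnegative multiple of this direction.

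Now $F(y')<F(z_j)$ implies $\gamma_j\cdot(y'-w_j')<0$ by convexity. Hence $\gamma_j\cdot(y'-y)<0$.
\end{proof}

The cost of a round is controlled by the quantity
\[
D_j:=\sum_{\ell\,:\,2^\ell\mid j}\big(F(z_{j-2^\ell})-F(z_j)\big),
\]
all of whose terms are nonnegative.

\begin{lem}\label{lem:cost}
Round $j$ takes amortized time $\tO(N+k^2+m/k+mD_j)$.
\end{lem}

\begin{proof}
Let $w\in V_j$. The midpoint of $w$ and $z_j$ lies in $\conv V_j$, so its value is at least $F(z_j)-1/k$. Therefore
\[
J_F(z_j,w)\le F(w)-F(z_j)+2/k\le D_j+3/k .
\]
By (L4), $|w-z_j|_{z_j}^2=\tO(mD_j+m/k)$. In particular this holds for $w=z_{j-1}$. By \eqref{eq:base}, the same bound then holds for $|w-z_j|_{z_{j-1}}^2$. The stored radii stay fixed until the end of Step~3, and they are comparable to $r_e(z_{j-1})$. Thus
\begin{equation}\label{eq:move}
|w-z_j|_{\bar r}^2=\tO(mD_j+m/k)\qquad\text{for all }w\in V_j .
\end{equation}

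Every vector passed to $\Report$ in this round is a linear combination of the $\tO(1)$ vectors in \eqref{eq:move}, with coefficients of size $\tO(1)$. In Steps~2 and~3 this is clear. In Step~1, every evaluation point has the form $z_{j-1}+\alpha'(w_j-z_{j-1})$ with $0\le\alpha'\le2$.

By the triangle inequality, each such vector $h$ satisfies $|h|_{\bar r}^2=\tO(mD_j+m/k)$. This also bounds the number of edges reported for $h$. There are $\tO(1)$ evaluations and calls in the round, so Lemmas~\ref{lem:report} and~\ref{lem:eval} give the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:lazy}]
With probability at least $4/5$, both the cutting plane method and the data structure succeed. Assume that they do.

If some $\gamma_j$ vanishes, then $z_j$ minimizes $F$ by Lemma~\ref{lem:correct}. Otherwise, suppose the last anchor is not in $K^*$. Then $F(y')<F(z_j)$ for all $y'\in K^*$ and all $j$. By Lemma~\ref{lem:correct}, every returned half-space contains $K^*$. Since $K^*$ contains a ball of radius $r_0$, this contradicts Theorem~\ref{thm:lsw}. So the output lies in $K^*$.

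For fixed $\ell$, the differences $F(z_{j-2^\ell})-F(z_j)$ telescope as $j$ runs over the multiples of $2^\ell$. By (L1) their sum is at most $2$. Hence $\sum_jD_j\le2\ell_0$. By Lemma~\ref{lem:cost}, all rounds together take time
\[
\tO\big(T(N+k^2+m/k)+m\ell_0\big)=\tO(m+kN+k^3).
\]
The initialization and the work of the cutting plane method obey the same bound.
\end{proof}

\section{Sparse arrays and linear programming}\label{sec:hard}

We prove Proposition~\ref{prp:hard} in two steps. The first reduces the system to very short equations. The second encodes these in an array, using the cycle gadget and the three shifted copies familiar from three-dimensional matching \cite{DF}.

\begin{proof}[Proof of Proposition~\ref{prp:hard}]
All variables range over $[0,1]$. A \emph{literal} is a variable $x$ or its complement $1-x$. A \emph{clause} states that a sum of at most three literals equals one.

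\emph{From equations to clauses.} The clause $o=1$ provides the constants one and zero. With two new variables $h,h'$, the averaging gate $z=(x+x')/2$ is expressed by
\[
h+h+(1-x)=1,\qquad h'+h'+(1-x')=1,\qquad h+h'+(1-z)=1 .
\]
Let $s$ be the least integer with $2^s>U$. Consider an integer $\alpha=\sum_{i<s}\alpha_i2^i$ with binary digits $\alpha_i$. The recursion $v_0=0$, $v_{i+1}=(v_i+\alpha_ix)/2$ computes $\alpha x/2^s$ with $s$ gates.

Write each row of $Ax=\beta$ as an equality between two nonnegative combinations of the variables and $o$. Compute each term as above. Pad both sides with zeros to the same power of two, and average each side along a balanced binary tree. Equate the results $v,v'$ by the clause $v+(1-v')=1$. In total we obtain $O(\nu\log U)$ clauses, and every solution of the system extends to a solution of the clauses.

Conversely, suppose all clauses hold up to an error $\delta'$. Each gate then has error at most $2\delta'$, and averaging does not amplify errors. The two sides of a row are computed in depth $D$ and divided by $2^D$, where $2^D=O(\nu U)$. So the row holds up to an error $2^D(4D+1)\delta'$.

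\emph{From clauses to an array.} We build a three-partite hypergraph. For a variable $x$ with $t$ occurrences, take a cycle of length $2\max\{2,t\}$ whose vertices alternate between the first two parts. Label its edges alternately by $x$ and $1-x$.

For each clause, create a vertex in the third part. Assign to each occurrence of a literal its own cycle edge with that label, and extend this edge by the vertex of the clause. Extend every remaining cycle edge by a new \emph{private} vertex in the third part.

Now take three copies of this hypergraph, with the parts shifted cyclically. Join the three copies of each private vertex by a new hyperedge. The three parts have a common size $n=O(\nu\log U)$, and all degrees are at most three. Let $p$ be the indicator array of the hyperedges.

Suppose the clauses have a solution. Give each extended cycle edge the value of its label. Give each joining hyperedge one minus the value of the cycle edges it meets. Every vertex then has total weight one. Dividing by $n$ gives an array with uniform marginals, so $p$ is scalable by \eqref{eq:boxerr}.

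Conversely, multiply the array given by an $\eps$-scaling by $n$. The total weights at the vertices then differ from one by at most $\delta=n\eps$ in sum. In the first copy, set each variable $x$ to the weight of one edge labeled $x$, truncated at one. Following the cycle shows that every edge weight is within $2\delta$ of the value of its label. Hence every clause holds up to an error $7\delta$. By the first step, $\|Ax-\beta\|_\infty\le(\nu U)^{O(1)}\eps$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALOW} Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS 2017. arXiv:1704.02315.

\bibitem{AB} J. Altschuler, E. Boix-Adser\`a. Polynomial-time algorithms for multimarginal optimal transport problems with structure. \emph{Math. Program.} 199, 2023.

\bibitem{AWR} J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS 2017.

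\bibitem{BN} W. Ben-Ameur, J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. \emph{Networks} 49, 2007.

\bibitem{BBGNSSS} A. Bernstein, J. van den Brand, M. Probst Gutenberg, D. Nanongkai, T. Saranurak, A. Sidford, H. Sun. Fully-dynamic graph sparsifiers against an adaptive adversary. ICALP 2022.

\bibitem{BLNPSSSW} J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS 2020.

\bibitem{BLSS} J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.

\bibitem{BLNW} P. B\"urgisser, Y. Li, H. Nieuwboer, M. Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110, 2020.

\bibitem{CKLPPS} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

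\bibitem{Cla} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.

\bibitem{CMTV} M. B. Cohen, A. M\k{a}dry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS 2017. arXiv:1704.02310.

\bibitem{CNW} C. Criscitiello, H. Nieuwboer, M. Walter. Negative curvature obstructs the existence of good barriers for interior-point methods. arXiv:2604.07319, 2026.

\bibitem{DO} J. A. De Loera, S. Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} 17, 2006.

\bibitem{DKZ} M. Ding, R. Kyng, P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP 2022.

\bibitem{DF} M. E. Dyer, A. M. Frieze. Planar 3DM is NP-complete. \emph{J. Algorithms} 7, 1986.

\bibitem{FR} C. Franks, P. Reichenbach. Barriers for recent methods in geodesic optimization. CCC 2021. arXiv:2102.06652.

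\bibitem{JLSW} H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. STOC 2020.

\bibitem{LS} Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. FOCS 2015.

\bibitem{LSW} Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS 2015.

\bibitem{LHCJ} T. Lin, N. Ho, M. Cuturi, M. I. Jordan. On the complexity of approximating multimarginal optimal transport. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{NR} A. Nemirovski, U. Rothblum. On complexity of matrix scaling. \emph{Linear Algebra Appl.} 302--303, 1999.

\bibitem{PW} D. Pr\r{u}\v{s}a, T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. \emph{SIAM J. Optim.} 29, 2019.

\bibitem{SW} T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.
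\end{thebibliography}

\end{document}
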